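# Strong Underrelaxation in Kaczmarz's Method with Convex Constraints and Regularizers

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the cyclic block-Kaczmarz method in which convex constraints and regularizers are imposed through a mirror map, that is, a nonexpansive gradient of a convex function. We call the map of finite type if its derivatives lie in a finitely generated cone of positive semidefinite matrices. For such maps and small relaxation parameters $\lambda$, the asymptotic distance of the iterates from the regularized least squares solution is at most $C\lambda\rho$. Here $\rho$ is the least residual norm, and $C$ is independent of the data and the starting point. Conversely, if this estimate holds for every matrix after one unconstrained unknown is added, then the map is of finite type. Among constraint sets, this singles out the polyhedra. For small $\lambda$, the cyclic subsequences converge for maps of finite type that satisfy a smoothness condition, and for piecewise affine maps if the data avoid finitely many hyperplanes. Under nonnegativity constraints they can diverge for all small $\lambda$. The identity map gives the theorem of Censor, Eggermont and Gordon.

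*Subject Classifications:* AMS (MOS): 65F10, 90C25.

## 1. Introduction

Consider a possibly inconsistent linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is nonzero. Let $A$ and $b$ be partitioned into row blocks $A_1,\dots,A_M$ and $b_1,\dots,b_M$. Our subject is the iteration

$$u^{k+1}=u^k+\lambda A_i^T(b_i-A_ix^k),\qquad x^k=\varphi(u^k),\qquad i=k\bmod M+1, \tag{1.2}$$

with arbitrary $u^0\in\mathbb R^n$ and a small fixed relaxation parameter $\lambda>0$. The *mirror map* $\varphi=\nabla\Phi$ is the gradient of a convex function on $\mathbb R^n$, and has Lipschitz constant at most one. The identity map gives the block-Kaczmarz method. The projection onto a closed convex set keeps the iterates in that set. Soft thresholding gives the sparse Kaczmarz method of Lorenz, Schöpfer and Wenger [9].

In general, $\varphi(u)$ is the minimizer of $h(x)-u^Tx$, where the conjugate $h=\Phi^*$ is strongly convex. Let $X$ be the closure of $\operatorname{dom}h$. The natural target of (1.2) is the *regularized least squares solution*: among the minimizers of $\|b-Ax\|$ over $X$, the one at which $h(x)-(u^0)^Tx$ is finite and smallest.

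For the identity map, Censor, Eggermont and Gordon [6, Theorem 1] proved two things. First, the cyclic subsequences $\{x^{kM+i}\}_{k\ge0}$ converge when $\lambda$ is small. Second, their limits tend to

$$A^\dagger b+(I-A^\dagger A)x^0 \tag{1.3}$$

as $\lambda\to0$. Later work, prompted by a conjecture of De Pierro, replaced the equations by convex sets. Bauschke and Edwards [5] treated regular families of affine subspaces of a Hilbert space. Baillon, Combettes and Cominetti [3] treated nonexpansive operators under a stability condition. Cominetti, Roshchina and Williamson [7] showed that the conjecture fails in general. In all of this work a sweep is a nonexpansive map. This is not so for (1.2), and the sequence $\{u^k\}$ may also be unbounded.

Convergence of (1.2) for consistent systems goes back to [9]. For inconsistent systems, Schöpfer and Lorenz [11] bounded the error of a randomized sparse version in terms of the noise. Least squares solutions were reached by Schöpfer et al. [12] through additional column operations, and by Zhang et al. [16] through random sampling with decreasing step sizes under a growth condition. We know of no published analogue of the theorem of [6] for (1.2) itself.

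We determine the mirror maps for which strong underrelaxation has a uniform first order error. If $\varphi$ is of *finite type* (Sect. 2) and $\lambda$ is small, then

$$\limsup_{k\to\infty}\|x^k-\hat x\|\le C\lambda\|b-A\hat x\|, \tag{1.4}$$

with $C$ independent of $b$ and $u^0$. The point $\hat x$ is the regularized least squares solution whenever the latter exists. No rank, strict complementarity or constraint qualification is assumed, and $\varphi$ need not be smooth or act coordinatewise. Conversely, if (1.4) holds for all matrices when one unconstrained unknown is adjoined, then $\varphi$ is of finite type. Thus arbitrary polyhedral constraints and polyhedral penalties, such as anisotropic total variation, are covered, while no other convex constraint set passes this test.

Section 2 defines finite type and represents a sweep as one perturbed step. Section 3 proves (1.4), and Sect. 4 proves the converse. Section 5 concerns the convergence of the cyclic subsequences, which turns out to be a separate question. Section 6 discusses the scope of the results.

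Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\alpha$ is the Frobenius norm of $A$. The symbols $\mathscr R$ and $\mathscr N$ denote range and nullspace, and $P_K$ is the projection onto a closed convex set $K$. We use standard convex analysis freely.

## 2. Maps of Finite Type and the Representation of a Sweep

A mirror map is differentiable almost everywhere, with a symmetric positive semidefinite derivative. We say that it is of *finite type* if there is a matrix $G$ with unit columns $g_1,\dots,g_N$ such that, for almost every $u$,

$$\varphi'(u)=\sum_{j=1}^N t_j(u)\,g_jg_j^T,\qquad t_j(u)\ge0. \tag{2.1}$$

Since $\|\varphi'(u)\|\le1$, each $t_j(u)$ is at most one. The matrices $GTG^T$ with $T$ diagonal and $0\le T\le I$ form a compact convex set. Mollifying $\varphi$ and integrating along segments therefore gives, for all $u,v$,

$$\varphi(u)-\varphi(v)=GTG^T(u-v)\quad\text{for some diagonal }T,\ 0\le T\le I. \tag{2.2}$$

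The following mirror maps are of finite type.

- Maps that act coordinatewise. Take $G=I$.
- Piecewise affine maps with finitely many polyhedral pieces. Take for $G$ the eigenvectors of the finitely many derivatives. This class contains the projections onto polyhedra and the proximal maps of polyhedral convex functions.
- The softmax map $\varphi_p(u)=e^{u_p}/\sum_qe^{u_q}$. Its derivative is $\sum_{p<q}\varphi_p\varphi_q(\mathbf 1_p-\mathbf 1_q)(\mathbf 1_p-\mathbf 1_q)^T$, where the $\mathbf 1_p$ are the coordinate vectors.

In Sects. 2 and 3 we assume (2.1) and put $B=AG$. The first lemma is a form of the bound on scaled pseudoinverses of Stewart [13] and Todd [14], and the argument is essentially Stewart's. See Forsgren and Sporre [8] for nonnegative combinations of semidefinite weight matrices.

**Lemma 1.** *There is a constant $\chi_B$ such that $\|\tau\|\le\chi_B\|B\tau\|$ whenever $\tau=TB^Ty$ for some $y$ and some nonnegative diagonal $T$.*

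*Proof.* Let $\sigma$ be the sign vector of $B^Ty$. Then $\tau$ lies in the closed cone of vectors with $\sigma_j\tau_j\ge0$ for all $j$, and $\tau_j=0$ where $\sigma_j=0$. A nonzero vector $\tau$ in this cone has $y^TB\tau>0$, so the cone meets $\mathscr N(B)$ only at zero. Compactness gives a constant for each cone, and there are finitely many cones. □

Put $\chi=\|G\|\chi_B$ and $Z=AX$. Let $\mathscr M$ be the closure of $\varphi(u^0+\mathscr R(A^T))$. It is a subset of $X$ and contains all the iterates.

**Lemma 2.** *The set $Z$ is closed, $A$ maps $\mathscr M$ onto $Z$, and*

$$\|x-x'\|\le\chi\|Ax-Ax'\|,\qquad x,x'\in\mathscr M. \tag{2.3}$$

*Each $x\in\mathscr M$ minimizes $h(x')-(u^0)^Tx'$ subject to $Ax'=Ax$.*

*Proof.* If $u-v=A^Ty$, then (2.2) gives $\varphi(u)-\varphi(v)=G\tau$ with $\tau=TB^Ty$. So Lemma 1 implies (2.3). In particular, $A\mathscr M$ is closed.

Let $x'\in\operatorname{dom}h$ and $z=Ax'$. The function $\Phi(u^0+A^Ty)-y^Tz$ is bounded below, by Fenchel's inequality. Let $y_\varepsilon$ minimize its sum with $\frac\varepsilon2\|y\|^2$. Comparison with $y=0$ shows that $\varepsilon\|y_\varepsilon\|^2$ is bounded. Hence $x_\varepsilon=\varphi(u^0+A^Ty_\varepsilon)$ satisfies

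$$Ax_\varepsilon-z=-\varepsilon y_\varepsilon\to0\qquad(\varepsilon\to0).$$

By (2.3), $x_\varepsilon$ converges to the unique $x\in\mathscr M$ with $Ax=z$. Since $u^0+A^Ty_\varepsilon\in\partial h(x_\varepsilon)$,

$$h(x')\ge h(x_\varepsilon)+(u^0)^T(x'-x_\varepsilon)+\varepsilon\|y_\varepsilon\|^2.$$

Lower semicontinuity of $h$ gives the minimizing property. Finally, the closed set $A\mathscr M\subseteq Z$ contains $A(\operatorname{dom}h)$, so it equals $Z$. □

We now define

$$\hat z=P_Zb,\qquad \rho=\|b-\hat z\|, \tag{2.4}$$

and let $\hat x$ be the point of $\mathscr M$ with $A\hat x=\hat z$. It minimizes $\|b-Ax\|$ over $X$. By Lemma 2, it is the regularized least squares solution whenever $h$ is finite at one of these minimizers. This is always the case if $\operatorname{dom}h$ is closed.

To represent a sweep, put $v_k=u^{kM}$ and $z_k=Ax^{kM}$. Let $y_k\in\mathbb R^m$ have the blocks $y_{k,i}=b_i-A_ix^{kM+i-1}$. Then

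$$v_{k+1}=v_k+\lambda A^T(b-z_k+e_k),\qquad z_k=A\varphi(v_k), \tag{2.5}$$

where $e_k=y_k-(b-z_k)$ has the blocks $A_i(x^{kM}-x^{kM+i-1})$. The displacements within the sweep are

$$s_{k,i}=u^{kM+i}-u^{kM}=\lambda\sum_{p\le i}A_p^Ty_{k,p},\qquad \|s_{k,i}\|\le\lambda\alpha\|y_k\|. \tag{2.6}$$

Since $\varphi$ is nonexpansive, $\|e_k\|\le\lambda\alpha^2\|y_k\|$. For $\lambda\alpha^2\le\frac12$ it follows that

$$\|y_k\|\le2(\rho+\|z_k-\hat z\|),\qquad \|e_k\|\le2\lambda\alpha^2(\rho+\|z_k-\hat z\|). \tag{2.7}$$

## 3. The Effect of Strong Underrelaxation

**Theorem 1.** *Let $\varphi$ be of finite type. There are positive constants $\lambda_0$ and $C$, depending only on $A$ and $G$, such that for all $b$, all $u^0$ and all $\lambda\in(0,\lambda_0]$,*

$$\limsup_{k\to\infty}\|x^k-\hat x\|\le C\lambda\rho. \tag{3.1}$$

An energy argument will show that some iterates come close to $\hat x$. The main point is to prevent later excursions, and the next lemma does this. It refines the boundedness theorem for successive projections onto hyperplanes of Aharoni, Duchet and Wajnryb [1], and uses the idea of an invariant convex set as in [4]; see also [10]. We need the estimate in squared form, with coefficient one on the initial term.

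**Lemma 3.** *Let $c_1,\dots,c_N$ be the columns of $B$. There is a constant $\gamma\ge1$, depending only on $B$, with the following property. Suppose that for $l\le k<l'$,*

$$w_{k+1}=w_k-\sum_jd_{kj}\,c_jc_j^T(w_k-e_k),$$

*where $d_{kj}\ge0$, $\sum_jd_{kj}\|c_j\|^2\le1$ and $\|e_k\|\le\delta$. Then*

$$\|w_{l'}\|^2\le\|w_l\|^2+\gamma^2\delta^2. \tag{3.2}$$

*Proof.* The case $B=0$ is trivial. Otherwise, discard the zero columns and normalize the others, adjusting the $d_{kj}$. Let $\mathscr L$ be the finite family of subspaces spanned by sets of columns, including $\{0\}$. Let $\theta$ be the least positive distance from a column to a member of $\mathscr L$. Define

$$\gamma_0=0,\qquad\gamma_{d+1}^2=\gamma_d^2+(1+\gamma_d)^2/\theta^2,$$

$$V(w)=\max_{L\in\mathscr L}\left[\operatorname{dist}(w,L)^2+\gamma_{\dim L}^2\delta^2\right].$$

The function $V$ is convex, and $\|w\|^2\le V(w)\le\|w\|^2+\gamma_m^2\delta^2$. It suffices to prove $V(w_{k+1})\le V(w_k)$.

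Write $w=w_k$. The point $w_{k+1}$ is a convex combination of $w$ and the points $w'=w-cc^T(w-e_k)$, where $c$ runs through the columns. So we need only show $V(w')\le V(w)$. Note that $|c^Tw'|\le\delta$.

Let $L$, of dimension $d$, attain the maximum in $V(w')$. If $c\in L$, then $\operatorname{dist}(w',L)=\operatorname{dist}(w,L)$, and we are done. Suppose that $c\notin L$. Comparing $L$ with $\{0\}$ gives $\|P_Lw'\|\le\gamma_d\delta$. The unit vector $\nu$ in the direction of $c-P_Lc$ therefore satisfies

$$|\nu^Tw'|\le(1+\gamma_d)\delta/\theta.$$

The space $L'=L+\operatorname{span}\{c\}$ belongs to $\mathscr L$, and $w'-w\in L'$. Hence

$$V(w')=\operatorname{dist}(w,L')^2+(\nu^Tw')^2+\gamma_d^2\delta^2\le\operatorname{dist}(w,L')^2+\gamma_{d+1}^2\delta^2\le V(w).\qquad\square$$

**Lemma 4.** *Let $\eta=1/(5\gamma)$ and $\lambda N\alpha^2\le1$. Let $v_k,z_k,e_k$ be any sequences that satisfy (2.5).*

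(i) *If $\varepsilon\ge0$ and $\|e_k\|\le\varepsilon+\eta\|z_k-\hat z\|$ for all large $k$, then $\limsup_k\|z_k-\hat z\|\le5\gamma\varepsilon$.*

(ii) *If $\|e_k-e_l\|\le\eta\|z_k-z_l\|$ for all large $k$ and $l$, then $\{z_k\}$ converges.*

*Proof.* (i) We may assume that $\varepsilon>0$ and that the hypothesis holds for all $k$. Put $p_k=z_k-\hat z$. Since $z_k\in Z$ and $\hat z=P_Zb$,

$$\Delta_k:=\|b-z_k\|^2-\rho^2=\|p_k\|^2-2(b-\hat z)^Tp_k\ge\|p_k\|^2. \tag{3.3}$$

Take $x'\in\operatorname{dom}h$ and put $d=\hat z-Ax'$. This vector can be made arbitrarily small. The numbers $E_k=\Phi(v_k)-v_k^Tx'$ are bounded below by $-h(x')$. Up to a constant they are the usual Bregman distances, as in [9]. A convex function with a nonexpansive gradient satisfies

$$\Phi(v_{k+1})-\Phi(v_k)\le\varphi(v_{k+1})^T(v_{k+1}-v_k)-\tfrac12\|\varphi(v_{k+1})-\varphi(v_k)\|^2.$$

The last squared norm is at least $\alpha^{-2}\|p_{k+1}-p_k\|^2\ge\lambda\|p_{k+1}-p_k\|^2$. Consequently,

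$$\begin{aligned}\frac{E_{k+1}-E_k}{\lambda}&\le(p_{k+1}+d)^T(b-\hat z-p_k+e_k)-\tfrac12\|p_{k+1}-p_k\|^2\\&=-\tfrac12\Delta_{k+1}-\tfrac12\|p_k\|^2+p_{k+1}^Te_k+d^T(b-\hat z-p_k+e_k).\end{aligned}$$

Since $\eta\le\frac14$, the last two terms satisfy

$$p_{k+1}^Te_k\le\tfrac14\Delta_{k+1}+2\varepsilon^2+\tfrac18\|p_k\|^2,$$

$$d^T(b-\hat z-p_k+e_k)\le\|d\|(\rho+\varepsilon)+4\|d\|^2+\tfrac14\|p_k\|^2.$$

For a sufficiently small $d$ we obtain

$$E_{k+1}-E_k\le\lambda\left(3\varepsilon^2-\tfrac14\Delta_{k+1}\right).$$

As $E_k$ is bounded below, there is an index $l$ with $\Delta_l\le16\varepsilon^2$.

By (2.2) and (2.5), the vectors $w_k=z_k-b$ satisfy the recursion of Lemma 3, with $0\le d_{kj}\le\lambda$. Also $\sum_jd_{kj}\|c_j\|^2\le\lambda N\alpha^2\le1$. Let $k\ge l$, and suppose that $\|e_s\|\le2\varepsilon$ for $l\le s<k$. Subtracting $\rho^2$ from both sides of (3.2) and using (3.3), we find

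$$\|p_k\|^2\le\Delta_k\le\Delta_l+4\gamma^2\varepsilon^2\le25\gamma^2\varepsilon^2.$$

Hence $\|e_k\|\le\varepsilon+5\eta\gamma\varepsilon=2\varepsilon$. By induction, $\|p_k\|\le5\gamma\varepsilon$ for all $k\ge l$.

(ii) Kirszbraun's theorem states that a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. So there is an $\eta$-Lipschitz map $e:\mathbb R^m\to\mathbb R^m$ with $e(z_k)=e_k$ for large $k$. The contraction $z\mapsto P_Z(b+e(z))$ has a fixed point $\bar z$.

The recursion (2.5) remains true if $b$ is replaced by $b+e(\bar z)$ and $e_k$ by $e_k-e(\bar z)$. The new value of $\hat z$ is $\bar z$, and the new errors have norm at most $\eta\|z_k-\bar z\|$ for large $k$. Part (i) with $\varepsilon=0$ gives $z_k\to\bar z$. □

*Proof of Theorem 1.* Take $\lambda_0=(10\gamma N\alpha^2)^{-1}$. By (2.7), Lemma 4(i) applies with $\varepsilon=2\lambda\alpha^2\rho$. Thus

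$$\limsup_k\|z_k-\hat z\|\le10\gamma\alpha^2\lambda\rho\le\rho,\qquad\limsup_k\|y_k\|\le4\rho. \tag{3.4}$$

By (2.3) and (2.6),

$$\|x^{kM+i}-\hat x\|\le\chi\|z_k-\hat z\|+\lambda\alpha\|y_k\|,\qquad0\le i<M.$$

This proves (3.1) with $C=10\gamma\chi\alpha^2+4\alpha$. □

## 4. The Necessity of Finite Type

In this section $\varphi$ is an arbitrary mirror map on $\mathbb R^n$. Adjoining one unconstrained unknown produces the mirror map $\varphi^+(u,\xi)=(\varphi(u),\xi)$ on $\mathbb R^{n+1}$.

**Theorem 2.** *The following statements are equivalent.*

(a) *$\varphi$ is of finite type.*

(b) *For every nonzero matrix with $n+1$ columns, partitioned into single rows, there are positive constants $\lambda_0,C$ such that the iteration with $\varphi^+$ satisfies (1.4). This is required for all $\lambda\in(0,\lambda_0]$, and for all data and starting points for which the regularized least squares solution $\hat x$ exists.*

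The proof has two steps. We first use a periodic orbit to turn (b) into an inequality for $\varphi$. We then prove a converse to the bound on scaled pseudoinverses.

**Lemma 5.** *If (b) holds, then for every subspace $L\subseteq\mathbb R^n$ there is a constant $C_L$ such that*

$$\|\varphi(u)-\varphi(u')\|\le C_L\|P_L(\varphi(u)-\varphi(u'))\|\quad\text{whenever }u-u'\in L. \tag{4.1}$$

*Proof.* We may assume $L\ne\{0\}$. Let the rows $f_1^T,\dots,f_r^T$ of a matrix $F$ be an orthonormal basis of $L$. Put

$$z=F\varphi(u),\qquad d=z-F\varphi(u'),$$

$$(\xi_1,\dots,\xi_{2r})=(d_1,-d_1,\dots,d_r,-d_r),\qquad\xi_{2r+1}=\xi_1.$$

For $p=1,\dots,2r$ in turn, with $l=\lceil p/2\rceil$, write down the following two equations in the unknowns $(x,\xi)$:

$$f_l^Tx+(-1)^{p+1}\xi=z_l,\qquad\quad\xi=\beta_p:=\xi_p+\frac{\xi_{p+1}-\xi_p}{\lambda}. \tag{4.2}$$

The matrix of this system depends only on $F$. Let $\lambda_0,C$ be its constants in (b), and fix $\lambda=\min(\lambda_0,1)$.

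Start the iteration at $(u',\xi_1)$. At the state $(u',\xi_p)$, the first equation of the $p$th pair has zero residual. The second then moves the state to $(u',\xi_{p+1})$. So the $x$-part of the iterates equals $\varphi(u')$ forever.

Since $\sum_p\beta_p=0$, the squared residual norm of (4.2) at $(x,\xi)$ is

$$2\|Fx-z\|^2+4r\xi^2+\|\beta\|^2.$$

It is smallest exactly when $Fx=z$ and $\xi=0$. On this set, $h(x)-u'^Tx$ and $h(x)-u^Tx$ differ by a constant, because $u-u'\in L$. Hence the regularized least squares solution is $(\varphi(u),0)$, and its residual norm is $\|\beta\|$.

Finally, $\lambda\beta_p=\xi_{p+1}-(1-\lambda)\xi_p$, so $\lambda\|\beta\|\le2\sqrt2\,\|d\|$. Now (1.4) gives (4.1) with $C_L=2\sqrt2\,C$. □

**Lemma 6.** *Let $\mathscr H$ be a set of symmetric positive semidefinite $n\times n$ matrices. Suppose that for every subspace $L$ there is a constant $C_L$ with*

$$\|Hw\|\le C_L\|P_LHw\|,\qquad H\in\mathscr H,\ w\in L. \tag{4.3}$$

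*Then there are finitely many vectors $g_j$ such that every $H\in\mathscr H$ is a nonnegative combination of the matrices $g_jg_j^T$.*

*Proof.* We use induction on $n$, the case $n=0$ being empty. We may normalize the nonzero members of $\mathscr H$ to have norm one, and discard the zero matrix. By compactness, it suffices to find finitely many vectors that serve for all $H\in\mathscr H$ near a given $H_0$ in the closure of $\mathscr H$.

Let $L=\mathscr N(H_0)$, which is a proper subspace. With respect to $L^\perp\oplus L$, write

$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{pmatrix},\qquad H_0=\begin{pmatrix}S_0&0\\0&0\end{pmatrix},$$

where $S_0$ is positive definite. The blocks $H_{22}$ inherit (4.3) for subspaces of $L$. By induction there are fixed unit vectors $f_j\in L$, finite in number, such that

$$H_{22}=\sum_jt_jf_jf_j^T,\qquad t_j\ge0,\qquad\sum_jt_j=\operatorname{tr}H_{22}.$$

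By (4.3), $\|H_{12}w\|\le C_L\|H_{22}w\|$ for $w\in L$. Therefore $H_{12}=WH_{22}$, where $W=H_{12}H_{22}^\dagger$ has norm at most $C_L$.

Let $q_s$ be the vertices of a fixed cube in $L^\perp$ that contains the ball of radius $C_L$ about zero. Write $Wf_j=\sum_s\theta_{js}q_s$ as a convex combination, and set

$$H'=\sum_{j,s}t_j\theta_{js}\begin{pmatrix}q_s\\f_j\end{pmatrix}\begin{pmatrix}q_s\\f_j\end{pmatrix}^T.$$

Then $H'_{12}=H_{12}$, $H'_{22}=H_{22}$, and $\|H'_{11}\|\le\max_s\|q_s\|^2\operatorname{tr}H_{22}$. If $L=\{0\}$, take $H'=0$. In either case,

$$H-H'=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad S\to S_0\ \text{ as }H\to H_0.$$

The matrix $S_0$ is interior to the positive semidefinite cone. So a neighborhood of it lies in the convex hull of finitely many positive definite matrices. Their eigenvectors, together with the vectors $(q_s,f_j)$, serve for all $H\in\mathscr H$ near $H_0$. □

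*Proof of Theorem 2.* If $\varphi$ is of finite type, so is $\varphi^+$, and Theorem 1 gives (b). Conversely, assume (b). Differentiating (4.1) in directions $w\in L$ shows that the derivatives of $\varphi$ satisfy (4.3). Lemma 6 gives (2.1). □

**Corollary.** *For a nonempty closed convex set $K$, statement (b) holds with $\varphi=P_K$ if and only if $K$ is a polyhedron.*

*Proof.* Projections onto polyhedra are piecewise affine, hence of finite type. Conversely, suppose that $P_K$ satisfies (2.2). Divide $\mathbb R^n$ into finitely many classes according to the sign vector of $G^T\nu$.

Let $\nu$ be an outer normal to $K$ at $x$, and let $\nu'$ be in the same class. For $x'\in K$ and $s>0$,

$$x'-x=P_Kx'-P_K(x+s\nu)=GTG^T(x'-x-s\nu),$$

where $T$ depends on $s$. Taking $s$ large gives $\nu'^T(x'-x)\le0$. Thus the whole class is normal to $K$ at $x$.

For each class $\sigma$ that contains a normal, choose such a point $x_\sigma$. As $K$ is the intersection of its supporting half-spaces, $K=\bigcap_\sigma(x_\sigma+\sigma^\circ)$. Each polar cone $\sigma^\circ$ is polyhedral. □

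This corollary is an algorithmic counterpart of the characterization of polyhedra by Lipschitz continuity of their sections, due to Walkup and Wets [15].

## 5. Convergence of the Cyclic Subsequences

We turn to the first assertion of [6, Theorem 1]. Condition (5.1) below is a coefficientwise version of the self-concordance condition of Bach [2]. It holds for affine mirror maps with $\kappa=0$, and for the logistic and softmax maps.

**Theorem 3.** (i) *Suppose that $\varphi$ is continuously differentiable and that (2.1) holds everywhere, with*

$$t_j(u+s)\le e^{\kappa\|s\|}t_j(u)\quad\text{for all }j,u,s \tag{5.1}$$

*and some $\kappa\ge0$. There is $\lambda_1>0$, depending only on $A$ and $G$, such that all cyclic subsequences of $\{x^k\}$ converge whenever $\lambda(1+\kappa\rho)\le\lambda_1$.*

(ii) *Suppose that $\varphi$ is piecewise affine, and fix $A$ and $u^0$. For every $b$ outside a finite union of hyperplanes, all cyclic subsequences of $\{x^k\}$ converge when $\lambda$ is sufficiently small.*

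*In both cases, for $\lambda\le\lambda_0$, the limits lie within $C\lambda\rho$ of $\hat x$.*

*Proof.* The last assertion is Theorem 1.

(i) We take $\lambda_1\le\lambda_0$. If $\rho=0$, Theorem 1 already gives convergence. Otherwise, by (3.4), $\|y_k\|\le5\rho$ for large $k$. For two large indices $k,l$, define

$$\tau_j(s)=g_j^T(v_k-v_l)\int_0^1t_j\big(v_l+\theta(v_k-v_l)+s\big)\,d\theta.$$

Then $\varphi(v_k+s)-\varphi(v_l+s)=G\tau(s)$. By (5.1),

$$\|\tau(s)-\tau(0)\|\le(e^{\kappa\|s\|}-1)\|\tau(0)\|.$$

Since $v_k-v_l\in\mathscr R(A^T)$, Lemma 1 gives $\|\tau(0)\|\le\chi_B\|z_k-z_l\|$.

Take $s=s_{k,i}$, and use $\|s_{k,i}-s_{l,i}\|\le\lambda\alpha\|y_k-y_l\|$. We obtain

$$\|(x^{kM+i}-x^{kM})-(x^{lM+i}-x^{lM})\|\le\chi(e^{5\alpha\kappa\lambda\rho}-1)\|z_k-z_l\|+\lambda\alpha\|y_k-y_l\|. \tag{5.2}$$

The norm $\|e_k-e_l\|$ is at most $\alpha$ times the right side. Also $\|y_k-y_l\|\le\|z_k-z_l\|+\|e_k-e_l\|$ and $\lambda\alpha^2\le\frac12$. Therefore

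$$\|e_k-e_l\|\le2\left[\alpha\chi(e^{5\alpha\kappa\lambda\rho}-1)+\lambda\alpha^2\right]\|z_k-z_l\|.$$

For $\lambda_1$ small, the factor on the right is at most $\eta$. By Lemma 4(ii), $z_k$ converges, and so do $e_k$ and $y_k$. Now (2.3) shows that $x^{kM}$ converges, and (5.2) shows the same for the other cyclic subsequences.

(ii) Write $u^k=u^0+A^T\omega^k$, where $\omega^0=0$ and each step adds $\lambda(b_i-A_ix^k)$ to the $i$th block of $\omega^k$. Put $\psi(\omega)=A\varphi(u^0+A^T\omega)$.

Pulling back the hyperplanes that bound the pieces of $\varphi$ gives a finite arrangement of hyperplanes $\nu_p^T\omega=\beta_p$ in $\mathbb R^m$; empty and full preimages are discarded. On each closed cell, $\varphi(u^0+A^T\omega)$ is given by a single affine piece of $\varphi$. There $\psi$ is affine, with a positive semidefinite linear part.

Let $Q$ be a closed face of the arrangement with $\dim Q<m$. Let $D$ be its direction space, and let $S$ be the linear part of $\psi$ on a closed cell containing $Q$. The set

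$$\psi(Q)+(D\cap\mathscr N(S)) \tag{5.3}$$

lies in an affine space of dimension at most $\dim SD+\dim(D\cap\mathscr N(S))=\dim D<m$. Assume that $b$ lies in none of these finitely many sets, and put $r=b-\hat z$.

If $r$ is a recession direction of such a face $Q$, then $\hat z\notin\psi(Q)$. Indeed, suppose $\hat z=\psi(\omega)$ with $\omega\in Q$. Then $r\in D$ and

$$r^TSr=r^T(\psi(\omega+r)-\hat z)\le0,$$

because $\hat z=P_Zb$. So $Sr=0$, which puts $b$ in (5.3). As $\psi(Q)$ is a polyhedron, it has positive distance from $\hat z$.

Join the points $\omega^k$ by a polygonal path. By (2.7) and (3.4), $\limsup_k\|y_k-r\|=O(\lambda)$, and the upper limit of $\|\psi-\hat z\|$ along the path is $O(\lambda)$. A sweep adds $\lambda y_k$ to $\omega$. So, for small $\lambda$, the quantity $\nu_p^T\omega-\beta_p$ eventually has the sign of $\nu_p^Tr$ along the path, whenever $\nu_p^Tr\ne0$.

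It follows that $r$ is a recession direction of the smallest closed face containing any sufficiently late point of the path. By the preceding paragraphs, for small $\lambda$ this face cannot have dimension less than $m$. The path therefore ends up in a single cell. From then on, (1.2) is the iteration for one of finitely many affine mirror maps, and part (i) applies with $\kappa=0$. □

The exceptional set in (ii) cannot be omitted.

**Proposition.** *Let $\varphi$ be the projection onto the nonnegative orthant of $\mathbb R^4$. Take as blocks the following eleven equations. First, for $j=1,2,3$ in turn, with $j\pm1$ read cyclically in $\{1,2,3\}$, take*

$$x_j+x_4=3,\qquad x_j+5x_{j+1}=0,\qquad x_j+x_4=1. \tag{5.4}$$

*Then take $x_4=4$ and $x_4=0$. For every sufficiently small $\lambda$ and almost every $u^0$, at least one cyclic subsequence of $\{x^k\}$ diverges.*

*Proof.* The matrix has full column rank, and $\hat x=(0,0,0,2)^T$. The residuals at $\hat x$ are $1,0,-1$ in each group (5.4), followed by $2,-2$.

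Consider an orbit all of whose cyclic subsequences converge. By Theorem 1 their limits are $\hat x+O(\lambda)$, uniformly in $u^0$. In the limit, each step thus adds to $u$ its row multiplied by $\lambda$ times the residual just listed, up to $O(\lambda^2)$.

For $j\le3$, let $\lambda p_j$ be the limit of $x_j$ before the second step of group $j$, and put $n_j=\max(p_j-1,0)$. Let $2+\lambda q$ be the limit of $x_4$ at the start of a sweep. These numbers are bounded as $\lambda\to0$. Up to $O(\lambda^2)$, the limiting values are as follows.

- For $j\le3$, $x_j=\lambda p_j$ before the second and third steps of group $j$, and $x_j=\lambda n_j$ before all other steps.
- $x_4=2+\lambda(q+1)$ before the second and third steps of each group, $x_4=2+\lambda(q+2)$ before the last step, and $x_4=2+\lambda q$ otherwise.

Put $t=-(2q+1)$. Summing the eleven steps, we find that the increment of $u$ over a sweep tends to $-\lambda^2(f+O(\lambda))$, where

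$$f_j=2p_j+5p_{j-1}+26n_j+5n_{j+1}-t\quad(j\le3),\qquad f_4=1+\sum_{j\le3}(p_j+n_j)-4t.$$

No coordinate of the limiting increment is positive, since $\{x^k\}$ is bounded. The fourth coordinate vanishes, and so does the $j$th if $p_j>0$. Hence every accumulation point of $(p,t)$ as $\lambda\to0$, taken over all such orbits, satisfies

$$p_j\ge0,\qquad f_j\ge0,\qquad p_jf_j=0\quad(j\le3),\qquad f_4=0. \tag{5.5}$$

These conditions give $t>0$ and $p_j+n_j\le t/2$. So $t\le2/5$, and all $n_j$ vanish. If $p_1=0$, we obtain successively $p_2=t/2$, $p_3=0$ and $f_1=-t<0$, a contradiction. By symmetry all $p_j$ are positive. Solving $f=0$ gives $t=7/25$ and $p_j=1/25$.

For small $\lambda$, every such orbit therefore ends up with the same sign pattern. The coordinate $u_j$, $j\le3$, is positive before the second and third steps of group $j$ and negative otherwise, and $u_4$ is always positive. Moreover $v_k$ converges, since each coordinate of $u$ converges at some position in the sweep and all increments converge.

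The tail of $\{v_k\}$ is thus a convergent orbit of one affine map, determined by $\lambda$. Its linear part is $I-\lambda J+O(\lambda^2)$, where $J$ does not depend on $\lambda$. On the subspace $\delta_1+\delta_2+\delta_3=\delta_4=0$,

$$(J\delta)_j=2\delta_j+5\delta_{j-1}\quad(j\le3),\qquad(J\delta)_4=0.$$

So $J$ has the eigenvalues $2+5e^{\pm2\pi\mathrm i/3}$, whose real part is $-\frac12$. For small $\lambda$, the affine map has an eigenvalue of modulus greater than one. Its convergent orbits then lie in a proper affine subspace.

For $\lambda<1/26$, each step of (1.2) is a homeomorphism of $\mathbb R^4$ with a Lipschitz inverse. The starting points that reach this subspace after finitely many sweeps therefore form a set of measure zero. □

## 6. Discussion

For the identity map, $\hat x$ is the point (1.3), and Theorems 1 and 3(i) reduce to [6, Theorem 1]. In that case the order $\lambda$ is already implicit in the proof in [6]. It cannot be improved: for the two equations $x=0$ and $x=1$, the limits lie at distance $\lambda/(4-2\lambda)$ from $\hat x=\frac12$.

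Two variants follow at once. If the equations are scaled to have rows of unit length, then $\hat x$ minimizes over $X$ the sum of the squared distances to the hyperplanes. Also, the proof of Theorem 1 uses only that each block occurs once in each sweep. The order may thus change from sweep to sweep, with the same constants.

Theorem 2 separates regularizers that look alike. Ordinary soft thresholding is of finite type. Group thresholding, $\varphi(u)=\max(1-\|u\|^{-1},0)\,u$ with $n\ge2$, is not. Indeed, its derivatives accumulate at $qq^T$ for every unit vector $q$, whereas the closed cone generated by the $g_jg_j^T$ contains only finitely many such matrices.

The results have limits. The constants $\lambda_0$ and $C$ depend on angles between subspaces spanned by columns of $AG$, and we do not claim that their values are practical. Theorem 2 concerns an estimate that is uniform in the data and the starting point, and its proof uses the additional unknown. For maps that are not of finite type, it does not exclude convergence as $\lambda\to0$ on an individual system.
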